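# Is the Curse of Dimensionality Generic in Non-stationary Stochastic Optimization under $L_{p,q}$-Variation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Wang showed that, under an $L_{p,q}$-variation budget with $p<\infty$, the exponent of the optimal dynamic regret deteriorates with the dimension $d$. Adding one fixed linear term to all the losses leaves the budget unchanged. We ask whether the deterioration survives a small random term of this kind. For smooth, strongly convex losses with interior minimizers it does not: the average regret has the dimension-free exponents of the case $p=\infty$. When constraints can bind, the answer depends on the feasible set. For noisy gradient feedback we determine the optimal average regret on every convex body, up to logarithmic factors, in terms of one measure built from the Euclidean projection. The number $d$ in the exponent becomes $1$ on a ball, $d-1$ on a polytope, and $k$ when $k<d$ independent smooth constraints can bind together. If gradients are only Hölder continuous of order less than one, the curse survives even with interior minimizers.

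## 1 Introduction

In non-stationary stochastic optimization, a policy chooses points $x_1,\dots,x_T$ in a convex body $\mathcal X\subset\mathbb R^d$ while the convex losses $f=(f_1,\dots,f_T)$ drift. After each choice it sees a noisy gradient or a noisy value of $f_t$ at $x_t$. Its dynamic regret is
$$R^\pi(f)=\mathbb E\sum_{t=1}^T\Big(f_t(x_t)-\min_{\mathcal X}f_t\Big).$$
Besbes, Gur and Zeevi (2015) limited the drift in the supremum norm. To give credit for changes that affect only part of the domain, Chen, Wang and Wang (2019) introduced the budget
$$\mathrm{Var}_{p,q}(f)=\Big(\frac1T\sum_{t<T}\|f_{t+1}-f_t\|_p^q\Big)^{1/q}\le V,\qquad \|h\|_p^p=\frac1{\operatorname{vol}(\mathcal X)}\int_{\mathcal X}|h|^p .$$

Put $m=2$ for gradient feedback and $m=3$ for value feedback. For smooth, strongly convex losses with interior minimizers, they found the optimal regret to be
$$T\,V^{2p/(2mp+d)}\tag{1}$$
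up to logarithms, provided $V$ is not too small. The exponent is $1/m$ when $p=\infty$, but for every finite $p$ it tends to zero as $d$ grows. They called this a curse of dimensionality.

The sequences that force (1) change only in a tiny neighborhood of the minimizer, so the adversary needs to know its location precisely. Consider now the *tilted* losses
$$f_t^\theta(x)=f_t(x)-\langle\theta,x\rangle ,$$
with the same vector $\theta$ at every epoch. Tilting moves the minimizers. It changes neither the increments $f_{t+1}-f_t$ nor the smoothness and strong convexity constants. Our question is the following.

> If the sequence is fixed first and a small $\theta$ is then drawn at random, how much of the curse remains?

### 1.1 A motivating example of production planning

A firm chooses quantities $x$ of $d$ products subject to capacity constraints $\mathcal X$. Let $f_t$ be its negative profit at nominal unit costs, and let $\theta$ be its own saving per unit. Demand shifts alter $f_t$, possibly only over a narrow range of quantities.

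The rate (1) describes shifts that keep occurring exactly where this particular firm wants to operate. If the shifts are unrelated to the firm's costs, the average over $\theta$ is a more relevant quantity. One might expect this average to be much smaller, since different costs lead to different operating points. However, binding capacities push firms with different costs onto the same face of $\mathcal X$, and a change near that face affects all of them. Our results quantify both effects.

### 1.2 Results and techniques

**Main result (informal).** *For smooth, strongly convex losses and a tilt drawn uniformly from a small fixed cube, the optimal average regret is $TV^{2p/(2mp+k)}$ up to logarithms, with $k$ as follows.*

| Setting | $k$ |
|---|---|
| No tilt (Chen, Wang and Wang) | $d$ |
| Interior minimizers | $0$ |
| Euclidean ball, or any $C^2$ body ($d\ge2$) | $1$ |
| Independent smooth constraints, up to $j<d$ of them binding together | $j$ |
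| Any polytope ($d\ge 2$) | $d-1$ |

*For gradient feedback, a single formula gives the rate on every convex body.*

The proofs have three main ingredients.

1. An affinity lemma bounds the average displacement of the minimizer by a measure $\mu$ that depends only on $\mathcal X$. This measure weighs a location by how often the minimizer lies there and by how freely it can move from there. Vertices have no weight, which explains the value $d-1$.
2. We analyze a multi-scale policy against a partition of time that depends on $\theta$. This matters on bodies where a small fraction of the tilts accounts for most of the regret.
3. For the lower bound we use locally linear perturbations. The cost of confusing two of them is a second difference of a convex potential, and averaging it produces the same measure $\mu$.

### 1.3 Related work

**Non-stationary optimization.** The closest work is Chen, Wang and Wang (2019). We use their model, their idea of an affinity lemma, and the restarting and block-testing arguments of Besbes et al. (2015). Later results cover path-length budgets (Baby and Wang, 2022), general convex bandits with supremum-norm variation (Liu et al., 2025), and $L_{p,q}$-variation of gradients (Sahu et al., 2026). These are worst-case results. I know of no earlier analysis of $L_p$-variation with $p<\infty$ under a random tilt.

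**Random perturbations.** Our criterion is a smoothed analysis in the sense of Spielman and Teng (2004). Smoothed online learning usually supplies fresh randomness in every round (Block et al., 2022), whereas we draw one vector once. Cortild and Cartis (2026) study static optimization under a random quadratic perturbation.

Qualitative regularity under almost every tilt goes back to Spingarn and Rockafellar (1979). Random tilts are also an algorithmic tool (Kalai and Vempala, 2005; Areces et al., 2026). Reading the law of a tilted minimizer from the gradient equation, as in our Lemma 4.4, is familiar from objective perturbation (Chaudhuri et al., 2011).

**Geometry and algorithms.** Huang et al. (2017) showed that curved feasible sets can improve static regret for linear losses. The mechanism here is different, since our losses are already strongly convex. Our multi-scale policy is assembled from known parts: coin betting (Orabona and Pál, 2016), a reduction for constraints (Cutkosky and Orabona, 2018), and summation of learners across time scales (Zhang et al., 2023). The new part is its analysis under tilted $L_p$-variation.

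### 1.4 Notations and basic properties

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $A^r=\{y\in\mathbb R^d:\operatorname{dist}(y,A)\le r\}$. A covering argument gives $\operatorname{vol}(A^{\lambda r})\le C\lambda^d\operatorname{vol}(A^r)$ for $\lambda\ge1$.

The Euclidean projection $\Pi$ onto $\mathcal X$ is $1$-Lipschitz. It is the gradient of the convex function
$$U(z)=\max_{x\in\mathcal X}\{\langle z,x\rangle-|x|^2/2\},$$
so its derivative exists almost everywhere and satisfies $0\preceq D\Pi\preceq I$.

For an interval $I$ of epochs, $t(I)$ is its first epoch and $v(I)=\sum_{t,t+1\in I}\|f_{t+1}-f_t\|_p$. By Hölder's inequality, disjoint intervals satisfy $\sum_Iv(I)\le TV$.

Section 2 gives the model, Section 3 the results and policies, and Section 4 the upper bounds. The appendices contain the remaining proofs.

## 2 Problem formulation

The tilt is uniform on the box $Q=\prod_{i=1}^d[-\sigma_i,\sigma_i]$, where $0\le\sigma_i\le\sigma_0$. The feedback $\phi_t$ is $\nabla f_t^\theta(x_t)$ or $f_t^\theta(x_t)$ plus independent standard Gaussian noise. Write $x_f=x_f(\theta)$ for the minimizer of $f^\theta$ over $\mathcal X$. We use the following assumptions on the domain and on each loss.

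- **(A1)** $\mathcal X$ is compact and convex with diameter $D$. After a translation it contains $B(0,4\sqrt d\,\sigma_0)$, where $0<\sigma_0\le1$.
- **(A2)** $f_t$ is differentiable, and $|f_t|,|\nabla f_t|\le H$ on $\mathcal X$.
- **(A3)** $x_{f_t}(\theta)$ lies in the interior of $\mathcal X$ for every $\theta\in Q$.
- **(A4)** $\nabla f_t$ is $L$-Lipschitz.
- **(A5)** $f_t$ is $M$-strongly convex.

Assumptions (A1), (A2) and (A5) are always in force. Each theorem says which of the others apply. The *optimal average regret* is
$$\bar R=\inf_\pi\ \sup_{f:\ \mathrm{Var}_{p,q}(f)\le V}\ \mathbb E_\theta\,R^\pi(f^\theta).$$
The tilt is part of the instance, and regret is measured in the tilted losses. Our policies do not use $\theta$. Our lower bounds hold even for policies that are told $\theta$.

Throughout, $1\le p<\infty$, $1\le q\le\infty$, $1/T\le V\le1$, and $T$ exceeds a constant. For the lower bounds we take $M\le1/2$ and $H,L$ sufficiently large in terms of $\mathcal X$. Positive constants $c,C$ may depend on $\mathcal X,d,p,\sigma_0,H,L,M$ and on any parameter described as fixed, but never on $T$ or $V$. The notation $\bar R\approx X$ means $cX\le\bar R\le CX\log^CT$.

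## 3 Main results

**Theorem 3.1 (Interior minimizers).** *Assume (A3) and (A4). Let $r\in(0,1]$ solve*
$$r^{2m}\prod_{i=1}^d(r+\sigma_i)^{1/p}=V .$$
*Then $\bar R\approx Tr^2$ for both kinds of feedback, with constants independent of $\sigma_1,\dots,\sigma_d$. In particular, if every $\sigma_i$ equals $\sigma$, then*
$$\bar R\approx T\min\Big\{V^{2p/(2mp+d)},\ \big(\sigma^{-d/p}V\big)^{1/m}\Big\}.$$

*Remark 3.1 (Comparison with Chen, Wang and Wang).* At $\sigma=0$ we recover (1). Any fixed $\sigma>0$ gives $TV^{1/2}$ and $TV^{1/3}$, the rates for $p=\infty$, even under an $L_1$ budget. The dimension remains in the factor $\sigma^{-d/(mp)}$, and the theorem shows that this factor is necessary. If only $j$ coordinates are perturbed, each by a fixed amount, then $d$ is replaced by $d-j$.

The upper bound also controls most individual tilts. For any given sequence, Markov's inequality shows that it is exceeded by a factor $\lambda$ for at most a fraction $1/\lambda$ of the tilts.

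We next remove (A3). Define a finite measure on $\mathcal X$ by
$$\mu(A)=\int_{\mathcal X^1}\mathbf 1\{\Pi(z)\in A\}\operatorname{div}\Pi(z)\,dz,$$
and put
$$\rho(V)=\sup\Big\{r^2\mu(A):\ 0<r\le1,\ A\subset\mathcal X\text{ Borel},\ r^4\operatorname{vol}(A^r)^{1/p}\le V\Big\}.$$

In the interior, $\mu$ is $d$ times Lebesgue measure. On a $C^2$ boundary its surface density is $\sum_{j=0}^{d-2}\frac{d-1-j}{j+1}E_j$, where $E_j$ is the $j$th elementary symmetric function of the principal curvatures. There it combines all the curvature measures of Federer (1959) except the Gaussian one. The proofs use only the definition.

**Theorem 3.2 (Every convex body).** *Assume (A4), and let all $\sigma_i$ equal a fixed $\sigma>0$. With gradient feedback,*
$$c\,T\rho(V)\le\bar R\le C\,T\rho(V)\log^3T .$$
*The upper bound is attained by one policy that does not know $V,p,q,\sigma,L$ or $M$.*

Say that $\mathcal X$ has *codimension* $k\in(0,d]$ if both of the following hold for all $r\le1$:

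- $\mu(B(y,r))\le Cr^{d-k}$ for every $y\in\mathcal X$;
- some fixed set $A$ with $\mu(A)>0$ satisfies $\operatorname{vol}(A^r)\le Cr^k$.

**Corollary 3.3 (Binding constraints).** *Let $d\ge2$, with losses and tilts as in Theorem 3.2. Every convex body satisfies*
$$cV^{2p/(4p+1)}\le\rho(V)\le CV^{2p/(4p+d-1)} .$$
*If $\mathcal X$ has codimension $k$, then $\bar R\approx TV^{2p/(2mp+k)}$ for both kinds of feedback. Moreover:*

1. *Every polytope has codimension $d-1$.*
2. *Let $\mathcal X=\{g_1\le0,\dots,g_N\le0\}$ with convex $C^2$ functions $g_j$ whose active gradients are linearly independent at every point. If the largest number of simultaneously active constraints is $k\le d-1$, then $\mathcal X$ has codimension $k$.*

The formula also gives exponents between those of the ball and the polytope.

**Corollary 3.4 (Norm balls).** *In Theorem 3.2, let $d\ge2$ and let $\mathcal X$ be the unit ball of $\ell_{1+b}$, for a fixed $0<b<1$. Then $\bar R\approx TV^\gamma$, where*
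$$\gamma=\min\Big\{\frac{2p}{4p+1},\ \frac{2p+pb(d-2)}{4p+d-1}\Big\}.$$

*Remark 3.2 (Curse of dimensionality).* For $d\ge3$ the two expressions cross at $b=2/(4p+1)$. In every dimension $\gamma\ge\min\{2p/(4p+1),pb\}$. Thus the exponent tends to zero with $d$ on the $\ell_1$ ball, but on none of these $\ell_{1+b}$ balls. This dependence on shape is absent without the tilt. When $Q=\{0\}$, the proof of Theorem 3.1 does not need (A3), and (1) holds on every convex body.

### 3.1 Policies

The first policy is that of Besbes et al. (2015), with a different batch length.

> **Restarting policy.** Cut the horizon into batches of length $\Delta$, the last possibly shorter. Run a fresh sub-policy in each batch.

We use two known guarantees against any fixed point, valid for any fixed sequence of $n\le T$ losses.

- For strongly convex losses with bounded gradients, projected gradient descent with steps $1/(Mt)$ and unbiased noisy gradients has expected regret $O(\log T)$ (Hazan et al., 2007; for the noisy version see Chen, Wang and Wang, 2019).
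- For bounded convex losses on a convex body with sub-Gaussian value noise, the algorithm of Fokkema et al. (2024, Theorem 1), with failure probability $1/T$, has expected regret $O(\sqrt n\log^CT)$.

Neither guarantee requires (A3) or (A4).

For Theorem 3.2, halve $\{1,\dots,T\}$ recursively down to singletons. This gives a tree $\mathcal D$ of fewer than $2T$ intervals with $O(\log T)$ levels. Choose $G=C\sqrt{\log T}$ so that $\mathbb E[|\phi_t|\mathbf 1\{|\phi_t|>G\}\mid\text{past}]\le1/T$.

> **Multi-scale policy.** At epoch $t$:
>
> 1. For each $I\in\mathcal D$ containing $t$, set
> $$w_t^I=-\frac1{t-t(I)+1}\Big(\frac1T-\sum_{\tau\in I,\,\tau<t}\langle\ell_\tau,w_\tau^I\rangle\Big)\sum_{\tau\in I,\,\tau<t}\ell_\tau .$$
> 2. Put $w_t=\sum_{I\ni t}w_t^I$ and play $x_t=\Pi(w_t)$.
> 3. Put $\hat g_t=\phi_t\mathbf 1\{|\phi_t|\le G\}$ and $\ell_t=(\hat g_t+|\hat g_t|n_t)/(2G)$. Here $n_t$ is the unit vector along $w_t-x_t$, or zero if $w_t=x_t$.

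Each epoch takes one projection and $O(d\log T)$ arithmetic operations.

### 3.2 Extension to non-smooth function sequences

For $0\le\alpha\le1$, consider the following form of (A4).

- **(A4$_\alpha$)** $|\nabla f_t(x)-\nabla f_t(y)|\le L|x-y|^\alpha$ on $\mathcal X$.

**Theorem 3.5 (The curse survives without smoothness).** *Fix $0\le\alpha<1$ and put $\beta=(1-\alpha)/(1+\alpha)$. Assume (A3) and (A4$_\alpha$), and let all $\sigma_i$ equal a fixed $\sigma>0$. With value feedback,*
$$\bar R\approx TV^{p/(3p+\beta d)} .$$
*With gradient feedback,*
$$c\,TV^{p/((2-\beta)p+\beta d)}\le\bar R\le C\,TV^{p/(2p+\beta d)}\log^CT .$$

The two gradient bounds do not match, although they have the same coefficient of $d$. For both kinds of feedback, the tilt removes the curse for interior minimizers exactly when $\alpha=1$.

## 4 Proof of the upper bounds in Theorems 3.1 and 3.2

We first bound the regret against piecewise constant benchmarks. We then prove two affinity lemmas, and finally choose the benchmark. For two losses $f,g$, write
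$$\operatorname{gap}(f,g)=g^\theta(x_f)-g^\theta(x_g).$$

### 4.1 Regret against piecewise constant benchmarks

**Lemma 4.1.** *Let $0<\epsilon\le1$ and $K\ge c$ satisfy $KV=\epsilon^m$. Suppose that all admissible losses satisfy*
$$\mathbb E_\theta\operatorname{gap}(f,g)\le C(\epsilon+K\|f-g\|_p).\tag{2}$$
*Then the restarting policy with $\Delta=\lceil\epsilon^{1-m}\rceil$ has average regret $O(T\epsilon\log^CT)$.*

*Proof.* Since $\epsilon^m\ge c/T$, we have $\Delta\le T$. In each batch, compare with the tilted minimizer of the first loss. The sub-policies contribute $O(T\Delta^{-1/(m-1)}\log^CT)=O(T\epsilon\log^CT)$. By (2), the benchmark itself has average regret at most
$$C\sum_I|I|\big(\epsilon+Kv(I)\big)\le C(T\epsilon+\Delta KTV)\le CT\epsilon.\qquad\square$$

**Lemma 4.2.** *Fix $\theta$. Let $u_t=\sum_{I\ni t}a_I\in\mathcal X$, where the vectors $a_I$, $I\in\mathcal D$, are deterministic and $|a_I|\le D$. The multi-scale policy satisfies*
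$$\mathbb E\sum_t\big(f_t^\theta(x_t)-f_t^\theta(u_t)\big)\le C\log T\,\Big(1+\sum_I|a_I|\sqrt{|I|}\Big).$$

*Proof.* Step 1 is Algorithm 1 of Orabona and Pál (2016) with initial wealth $1/T$. For any vectors with $|\ell_t|\le1$, their Corollary 5 gives
$$\sum_{t\in I}\langle\ell_t,w_t^I-a_I\rangle\le|a_I|\sqrt{|I|\ln(1+24|I|^2T^2|a_I|^2)}+1/T .$$
Summing over $I$ bounds $\sum_t\langle\ell_t,w_t-u_t\rangle$ by $2+C\sqrt{\log T}\sum_I|a_I|\sqrt{|I|}$.

The projection property gives $\langle n_t,w_t-u_t\rangle\ge|w_t-x_t|$. Hence
$$2G\langle\ell_t,w_t-u_t\rangle\ge\langle\hat g_t,w_t-u_t\rangle+|\hat g_t||w_t-x_t|\ge\langle\hat g_t,x_t-u_t\rangle .$$
Replacing $\hat g_t$ by $\phi_t$ changes the expected sum by at most $D$. Unbiasedness and convexity complete the proof. $\square$

### 4.2 Affinity in the interior

**Lemma 4.3.** *Let $h$ be a difference of two functions satisfying (A4$_\alpha$). For $x\in\mathcal X$ and $0<r\le1$,*
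$$|h(x)|+r|\nabla h(x)|\le Cr^{1+\alpha}+C\Big(r^{-d}\int_{B(x,r)\cap\mathcal X}|h|^p\Big)^{1/p}.$$

*Proof.* Shrinking an inscribed ball of $\mathcal X$ toward $x$ gives a ball $B'\subset B(x,r)\cap\mathcal X$ of radius $cr$. On $B'$, the first-order Taylor polynomial $P$ of $h$ at $x$ differs from $h$ by at most $2Lr^{1+\alpha}$. Equivalence of norms on affine functions, after rescaling, bounds $|P(x)|+r|\nabla P|$ by a constant times the mean of $|P|$ on $B'$. Now apply Hölder's inequality. $\square$

**Lemma 4.4.** *Under (A3) and (A4$_\alpha$), inequality (2) holds for every $0<r\le1$ with*
$$\epsilon=r^{1+\alpha},\qquad K=\prod_i(r+\sigma_ir^{1-\alpha})^{-1/p}.$$

*Proof.* Put $h=g-f$. Since $f^\theta(x_f)\le f^\theta(x_g)$, we have $\operatorname{gap}(f,g)\le h(x_f)-h(x_g)$. By (A3), $\theta=\nabla f(x_f)$. Therefore, for $y\in\mathcal X$,
$$\mathbb P(|x_f-y|\le r)\le\mathbb P\big(|\theta-\nabla f(y)|\le Lr^\alpha\big)\le C\prod_i\frac{r^\alpha}{r^\alpha+\sigma_i}=Cr^dK^p .$$
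Lemma 4.3, Jensen's inequality and Fubini's theorem give
$$\mathbb E|h(x_f)|\le C\epsilon+C\Big(r^{-d}\int_{\mathcal X}|h(y)|^p\,\mathbb P(|x_f-y|\le r)\,dy\Big)^{1/p}\le C(\epsilon+K\|h\|_p).$$
The same bound holds at $x_g$. $\square$

Take $\alpha=1$ and $r$ as in Theorem 3.1. Then $KV=\epsilon^m$, and Lemma 4.1 proves the upper bound of that theorem.

### 4.3 Affinity on an arbitrary convex body

We now work under the assumptions of Theorem 3.2. Define
$$\omega(z,s)=\max_{|w|\le s}|\Pi(z+w)-\Pi(z)| .$$

**Lemma 4.5.** *For all $z\in\mathbb R^d$ and $s>0$, we have $\omega(z,s)\le Cs^{1-d}\int_{B(z,3s)}\operatorname{div}\Pi$.*

*Proof.* The function $W(w)=U(z+w)-U(z)-\langle\Pi(z),w\rangle$ is convex and nonnegative, with $W(0)=0$. Moving a distance $s$ along its gradient shows that $s\,\omega(z,s)\le\max_{B(0,2s)}W$. By Jensen's inequality on balls of radius $s$, this maximum is at most $3^d$ times the mean of $W$ on $B(0,3s)$.

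The function $W$ is nondecreasing along rays from the origin, and $W(w)\le\langle\nabla W(w),w\rangle$. So its mean on the ball is at most the mean of $\langle\nabla W(w),w\rangle$ on the sphere $|w|=3s$. By the divergence theorem, the latter equals $Cs^{2-d}\int_{B(z,3s)}\operatorname{div}\Pi$. $\square$

For an interval $I$, define the following functions of $\theta$:
$$y_I=x_{f_{t(I)}},\qquad s_I=\max_{t\in I}|\nabla(f_t-f_{t(I)})(y_I)|,\qquad \xi_I=\max_{t\in I}|x_{f_t}-y_I| .$$
Thus $s_I$ measures the change of the gradient at the initial minimizer, and $\xi_I$ measures the resulting displacement.

**Lemma 4.6 (Affinity lemma).** *We have $\xi_I\le s_I/M$, and $\operatorname{gap}(f_{t(I)},f_t)\le s_I\xi_I$ for $t\in I$. Moreover, for every $0<s\le2H$ there is a Borel set $A\subset\mathcal X$ such that*
$$s^2\operatorname{vol}(A^s)^{1/p}\le Cv(I),\qquad \mathbb E_\theta\big[\xi_I\mathbf 1\{s<s_I\le2s\}\big]\le Cs\,\mu(A).\tag{3}$$

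*Proof.* **Step 1: reduction to the projection.** We use the normal-map parametrization (Robinson, 1992). Let $\eta=1/(2H+2\sqrt d)$. For a loss $f$ and any $\theta\in\mathbb R^d$, put
$$z_f(\theta)=x_f(\theta)+\eta\big(\theta-\nabla f(x_f(\theta))\big).$$
The optimality condition says that $\Pi(z_f)=x_f$. By strong convexity $x_f$ is $1/M$-Lipschitz in $\theta$, so $z_f$ is $C$-Lipschitz. Conversely,
$$\theta=\nabla f(\Pi z_f)+(z_f-\Pi z_f)/\eta$$
is a $C$-Lipschitz function of $z_f$. It follows that, for $\theta$ uniform on $Q$, the point $z_f(\theta)$ has a density bounded by $C$. It lies in $\mathcal X^{1/2}$ by the choice of $\eta$.

**Step 2: comparison of two losses.** Let $f=f_{t(I)}$, $g=f_t$ and $w=\nabla(g-f)(y_I)$. The gradients of $g^{\theta+w}$ and $f^\theta$ agree at $y_I$. Hence $x_g(\theta+w)=y_I$ and $z_g(\theta+w)=z_f(\theta)$. The Lipschitz bounds of Step 1, applied to $g$, give
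$$\xi_I\le s_I/M,\qquad \xi_I\le\omega\big(z_f(\theta),Cs_I\big).\tag{4}$$
Convexity of $g$ and optimality of $y_I$ for $f^\theta$ give
$$\operatorname{gap}(f,g)\le\langle\nabla f(y_I)-\theta+w,\ y_I-x_g\rangle\le\langle w,y_I-x_g\rangle\le s_I\xi_I .$$

**Step 3: where the gradient can change.** Let
$$A_0=\{x\in\mathcal X:\max_{t\in I}|\nabla(f_t-f)(x)|>s\}.$$
If this set is empty, take $A=\emptyset$. Otherwise put $F=\sum_{t,t+1\in I}|f_{t+1}-f_t|$. Then $|f_t-f|\le F$ for $t\in I$, and $\|F\|_p\le v(I)$.

Apply Lemma 4.3 with $\alpha=1$ and $r=c_0s$, where $c_0$ is small enough to absorb the term $Cr^2$. For each $x\in A_0$ we obtain
$$\int_{B(x,r)\cap\mathcal X}F^p\ge cs^{2p+d}.$$
A maximal $2r$-separated subset of $A_0$ therefore has at most $Cv(I)^ps^{-2p-d}$ points. Consequently $s^2\operatorname{vol}(A_0^{\lambda s})^{1/p}\le C_\lambda v(I)$ for every constant $\lambda$.

**Step 4: averaging.** By (4), there is $s'=C's$ such that, on the event $\{s<s_I\le2s\}$, we have $\xi_I\le\omega(z_f,s')$ and $\Pi z_f\in A_0$. Take $A=A_0^{3s'}\cap\mathcal X$. Step 3 gives the first part of (3).

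If $s'\le1/6$, the density bound, Lemma 4.5 and Fubini's theorem bound the expectation in (3) by
$$C\int_{\mathcal X^{1/2}}\mathbf 1\{\Pi z\in A_0\}\,\omega(z,s')\,dz\le Cs'\int_{\mathcal X^1}\mathbf 1\{\Pi z\in A\}\operatorname{div}\Pi(z)\,dz=Cs'\mu(A).$$
Here we used that $\Pi$ is $1$-Lipschitz. If $s'>1/6$, then $\mu(A)\ge\operatorname{vol}(A)\ge c$, and the bound follows from $\xi_I\le D$. $\square$

### 4.4 Completing the proof

We need two properties of $\rho$. Taking $A=\mathcal X$ shows that $\rho(V)\ge c\sqrt V$. Also, every $r\le1$ and Borel $A\subset\mathcal X$ satisfy
$$r^2\mu(A)\le\lambda\rho(V),\qquad\text{where }\lambda=\max\Big\{1,\big(r^4\operatorname{vol}(A^r)^{1/p}/V\big)^{1/2}\Big\},$$
because $(r/\sqrt\lambda,A)$ is feasible in the definition of $\rho(V)$. Applying this with $r=\min\{s,1\}$ to the set in (3) gives
$$\mathbb E_\theta\big[\xi_I\mathbf 1\{s<s_I\le2s\}\big]\le C\rho(V)\Big(\frac1s+\sqrt{v(I)/V}\Big).\tag{5}$$

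**The benchmark.** Fix $\theta$. Starting at the root of $\mathcal D$, split $I$ if $s_I>|I|^{-1/2}$, and otherwise make it a leaf. The process stops because $s_I=0$ on singletons. Let $u_t=y_I$ for the leaf $I$ containing $t$.

Then $u_t=\sum_{I\ni t}a_I$, where $a_I=y_I$ at the root, $a_I=y_I-y_J$ when $I$ is a child of a split interval $J$, and $a_I=0$ otherwise. For such a child, $|a_I|\le\xi_J$. Put
$$Y_I=\xi_I\min\{\sqrt{|I|},\,|I|s_I\}.$$
The two children of a split interval $J$ contribute at most $2Y_J$ to the sum in Lemma 4.2. On a leaf $I$, the benchmark has regret at most $|I|s_I\xi_I=Y_I$. Hence
$$R^\pi(f^\theta)\le C\log T\,\Big(\sqrt T+\sum_{I\in\mathcal D}Y_I\Big).\tag{6}$$

**The average over $\theta$.** On $\{s_I\le1/T\}$ we have $Y_I\le D|I|/T$. Summing (5) over the $O(\log T)$ values $s=2^j/T\le2H$, $j\ge0$, gives
$$\mathbb E_\theta Y_I\le\frac{D|I|}T+C\rho(V)\log T\,\Big(|I|+\sqrt{|I|v(I)/V}\Big).$$
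The intervals at one level are disjoint, so Cauchy–Schwarz bounds their total by $D+CT\rho(V)\log T$. There are $O(\log T)$ levels, and $T\rho(V)\ge c\sqrt T$. Substitution in (6) proves the upper bound in Theorem 3.2. $\square$

## 5 Concluding remarks and open questions

A spatially local change matters only if the minimizer lies nearby and can respond to it. A random tilt spreads out the interior minimizers of smooth losses, which removes $d$ from the exponent. Binding constraints and non-smoothness can both keep the minimizers concentrated, and then part or all of the curse remains.

Two rates are left undetermined. For value feedback, our bounds match on bodies that have a codimension, but we have no analogue of Theorem 3.2 for every body. For non-smooth losses with gradient feedback, the gap in Theorem 3.5 remains open. We have also not optimized logarithmic factors or treated $V<1/T$.

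## Appendix A. Proof of the lower bounds in Theorems 3.1 and 3.2

### A.1 Reduction to testing

For a base function $f_0$ and a perturbation $h$, put
$$\chi(\theta)=2\min_{\mathcal X}f_0^\theta-\min_{\mathcal X}(f_0+h)^\theta-\min_{\mathcal X}(f_0-h)^\theta\ge0 .$$
At any point, the suboptimalities for $(f_0+h)^\theta$ and $(f_0-h)^\theta$ sum to at least $\chi(\theta)$. Let $\iota=\sup|\nabla h|$ for gradient feedback and $\iota=\sup|h|$ for value feedback.

**Lemma A.1.** *Suppose $f_0+\lambda h$ is admissible for all $|\lambda|\le1$. If an integer $1\le\Delta\le T/3$ satisfies $\|h\|_p\le\Delta V$ and $\Delta\iota^2\le1$, then $\bar R\ge cT\,\mathbb E\chi(\theta)$.*

*Proof.* Form $\lfloor T/(3\Delta)\rfloor$ blocks of length $3\Delta$ and give each an independent uniform sign. At position $i$ of a block, use
$$f_0\pm\min\{1,\ i/\Delta,\ 3-i/\Delta\}\,h .$$
Use $f_0$ at any remaining epochs. Each increment has norm at most $V$, so the budget holds for every $q$.

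Condition on $\theta$ and on all signs but one. By the chain rule, the two laws of the history up to the end of that block have Kullback–Leibler divergence at most $3\Delta\cdot2\iota^2\le6$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6) shows that each position $\Delta<i\le2\Delta$ has expected regret at least $e^{-6}\chi(\theta)/4$. There are at least $T/6$ such epochs. Averaging over $\theta$ and then choosing the worst sign pattern proves the claim. $\square$

### A.2 Construction

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Lambda_i(x)=x_i\prod_j\psi(x_j)$.

Suppose $r\le1$ and a Borel set $A\subset\mathcal X$ satisfy
$$r^{2m}\ge c/T,\qquad r^{2m}\operatorname{vol}(A^r)^{1/p}\le CV.\tag{7}$$
Tile $\mathbb R^d$ by cubes of side $r$, and divide them into $5^d$ classes according to their indices modulo $5$. Choose a class, a coordinate $i$ and a vector $n\in\mathcal X^1$. Let $\mathcal Y$ be the set of centers of the cubes in that class that meet $A$, and let $A'$ be the part of $A$ in those cubes. For a small constant $\kappa\le1/8$, define
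$$f_0(x)=\tfrac12|x|^2-\langle n,x\rangle,\qquad h(x)=\kappa r^2\sum_{y\in\mathcal Y}\Lambda_i\Big(\frac{x-y}r\Big).$$

The summands have disjoint supports contained in $A^{Cr}$. Therefore
$$|h|\le C\kappa r^2,\quad|\nabla h|\le C\kappa r,\quad\|\nabla^2h\|\le C\kappa,\quad\|h\|_p\le C\kappa r^2\operatorname{vol}(A^r)^{1/p}.$$
For small $\kappa$, all the functions $f_0+\lambda h$ satisfy (A2), (A4) and (A5). By (7), the integer $\Delta=\lceil r^{2-2m}\rceil\le CT^{2/3}$ meets the numerical conditions of Lemma A.1.

We now compute $\chi$. Put $z=n+\theta$ and suppose $\operatorname{dist}(\Pi z,A')\le r/4$. Then both points $\Pi(z\mp\kappa re_i)$ lie in the interior of one cube $y+[-r,r]^d$ with $y\in\mathcal Y$. On this cube $h(x)=\kappa r(x_i-y_i)$. So the two points satisfy the first-order conditions for $(f_0\pm h)^\theta$ and are the respective minimizers. The constants $\pm\kappa ry_i$ cancel, leaving
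$$\chi(\theta)=U(z+\kappa re_i)+U(z-\kappa re_i)-2U(z)=\int(\kappa r-|t|)_+\,\partial_i\Pi_i(z+te_i)\,dt.\tag{8}$$

### A.3 Completing the proofs

**Theorem 3.1.** Take $n=0$, $A=Q$, and $r$ as in the theorem. Then (7) holds, since $\operatorname{vol}(Q^r)\le2^d\prod_j(r+\sigma_j)$. The unconstrained minimizer of $(f_0+\lambda h)^\theta$ is within $C\kappa r$ of $\theta$, so (A3) holds for small $\kappa$.

Choose a class with $\mathbb P(\theta\in A')\ge5^{-d}$. Since $U(z)=|z|^2/2$ on $\mathcal X$, equation (8) gives $\chi=\kappa^2r^2$ on this event. Lemma A.1 yields $\bar R\ge cTr^2$.

**Theorem 3.2.** We show that, for either kind of feedback, every pair satisfying (7) gives
$$\bar R\ge cTr^2\mu(A).\tag{9}$$
Cover $\mathcal X^1$ by a bounded number of cubes $n+Q/2$ with $n\in\mathcal X^1$. By the pigeonhole principle we can choose $n$, $i$ and the class so that
$$\int_S\partial_i\Pi_i\ge c\mu(A),\qquad S=\{z\in n+Q/2:\ \Pi z\in A'\}.$$
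Take $\kappa\le\sigma/2$. For $|t|\le\kappa r$, the set $S-te_i$ is contained in
$$S'=\{z\in n+Q:\ \operatorname{dist}(\Pi z,A')\le r/4\}.$$
Integrate (8) over $S'$ and use $\partial_i\Pi_i\ge0$. This gives
$$\mathbb E\chi\ge\frac{\kappa^2r^2}{\operatorname{vol}(Q)}\int_S\partial_i\Pi_i\ge cr^2\mu(A),$$
and (9) follows from Lemma A.1.

For $m=2$, choose a feasible pair with $r^2\mu(A)\ge\rho(V)/2$. Since $\mu$ is finite and $\rho(V)\ge c\sqrt V$, we have $r^4\ge cV\ge c/T$. Thus (7) holds, and (9) proves the theorem. $\square$

## Appendix B. Proofs of the corollaries

Along any line parallel to $e_i$, the function $\Pi_i$ is nondecreasing and Lipschitz. So, for any interval $J\subset\mathbb R$,
$$\int\mathbf 1\{\Pi_i(z)\in J\}\,\partial_i\Pi_i(z)\,dz_i\le\operatorname{length}(J).\tag{10}$$
Also, $\operatorname{div}\Pi$ has positive integral over every connected open set on which $\Pi$ is not constant, because $D\Pi\succeq0$.

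### B.1 Proof of Corollary 3.3

**General bounds.** Suppose $\mu(B(y,r))\le Cr^{d-k}$ for all $y\in\mathcal X$ and $r\le1$. Cover $A$ by $C\operatorname{vol}(A^s)s^{-d}$ balls of radius $s$ centered in $A$. For $s\le C$ this gives
$$\mu(A)\le C\min\{1,\operatorname{vol}(A^s)s^{-k}\}\le C\operatorname{vol}(A^s)^{1/p}s^{-k/p}.\tag{11}$$
Every feasible pair in the definition of $\rho$ therefore satisfies
$$r^2\mu(A)\le C\min\{r^2,Vr^{-2-k/p}\}\le CV^{2p/(4p+k)} .$$
By (10), every body has $\mu(B(y,r))\le Cr$, so this applies with $k=d-1$.

For $d\ge2$ the set $\{0<\operatorname{dist}(z,\mathcal X)<1\}$ is connected and $\Pi$ is not constant on it. Hence $\mu(\partial\mathcal X)>0$. Since $\operatorname{vol}((\partial\mathcal X)^r)\le Cr$, we get $\rho(V)\ge cV^{2p/(4p+1)}$.

**Bodies of codimension $k$.** Let $r=V^{p/(2mp+k)}$. The lower bound is (9), applied to the set in the definition of codimension.

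For the upper bound, apply Lemma 4.6 to the two-term sequence $(f,g)$. On $\{s_I\le r\}$ the gap is at most $r^2/M$. On the remaining dyadic ranges use (3) and (11). Since $k>0$,
$$\mathbb E_\theta\operatorname{gap}(f,g)\le Cr^2+C\sum_{j\ge0}(2^jr)^{-k/p}\|f-g\|_p\le C\big(r^2+r^{-k/p}\|f-g\|_p\big).$$
Lemma 4.1 applies with $\epsilon=r^2$ and $K=r^{-k/p}$.

**Polytopes.** Let $A$ be an edge. Then $\operatorname{vol}(A^r)\le Cr^{d-1}$. A nonempty open subset of $\mathcal X^1$ projects into the relative interior of $A$, with $\operatorname{div}\Pi=1$ there, so $\mu(A)>0$. The bound on balls was proved above.

**Smooth constraints.** If $z\in\mathcal X^1$ and $x=\Pi z$, then
$$z=x+\sum_{j\in J}\lambda_j\nabla g_j(x),\qquad\lambda_j\ge0,$$
where $J$ is the active set and $|J|\le k$. The multipliers are bounded, because $\langle\nabla g_j(x),x\rangle\ge-g_j(0)>0$ and $\langle z-x,x\rangle\le D$. If $x\in B(y,r)$, then $z$ is within $Cr$ of $y+\operatorname{span}\{\nabla g_j(y):j\in J\}$. There are finitely many sets $J$, and $\operatorname{div}\Pi\le d$. Hence $\mu(B(y,r))\le Cr^{d-k}$.

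Near a point with $k$ active constraints, their common zero set is a $C^2$ manifold of dimension $d-k\ge1$. Let $A$ be a small connected, relatively open patch of it. Then $\operatorname{vol}(A^r)\le Cr^k$. For $x\in A$ and small positive multipliers, the displayed map $(x,\lambda)\mapsto z$ is continuous and injective. By invariance of domain its image is a connected open set, on which $\Pi$ takes values in $A$ and is not constant. Thus $\mu(A)>0$. $\square$

### B.2 Proof of Corollary 3.4

Put $\nu_j(x)=\operatorname{sgn}(x_j)|x_j|^b$. A point $z\in\mathcal X^1$ that projects to $x\in\partial\mathcal X$ has the form $z=x+t\nu(x)$ with $0\le t\le C$.

**Lower bound.** The exponent $2p/(4p+1)$ comes from Corollary 3.3. For the other one, take
$$A=\{x\in\partial\mathcal X:\ |x_j|\le r\text{ for }j\ge3\}.$$
This set is within $Cr$ of a planar convex curve, so $\operatorname{vol}(A^r)\le Cr^{d-1}$.

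Consider the box given by $0\le z_1\le1/2$, $1.1\le z_2\le1.2$ and $|z_j|\le c_0r^b$ for $j\ge3$. For small $c_0$ it lies in $\mathcal X^1$. On it $t\ge0.1/\sqrt d$ and $t|x_j|^b\le|z_j|$, so it projects into $A$. As $z_1$ crosses the box, $\Pi_1$ increases from zero to at least a positive constant. Hence $\mu(A)\ge cr^{b(d-2)}$. Taking $r=cV^{p/(4p+d-1)}$ completes the proof that $\rho(V)\ge cV^\gamma$.

**Upper bound.** Let $(r,A)$ be feasible. We may assume $r\ge V$, since otherwise $r^2\mu(A)\le CV^2$. The interior part of $A$ contributes at most $Cr^2\operatorname{vol}(A^r)^{1/(2p)}\le C\sqrt V$. So assume $A\subset\partial\mathcal X$.

Let $S$ be a grid cube of side $r$ containing a boundary point $y$. On $S$, both $x_j$ and $\nu_j(x)$ vary by at most $C\delta_j$, where $\delta_j=r(r+|y_j|)^{b-1}\le1$. The points of $\mathcal X^1$ that project into $S\cap\partial\mathcal X$ thus lie in the sum of a bounded segment and a box with sides $C\delta_j$. After coordinate $i$ is deleted, this set has volume at most $C\sum_{l\ne i}\prod_{j\ne i,l}\delta_j$. By (10),
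$$\mu(S\cap\partial\mathcal X)\le Cr^{d-1}W_S^{1-b},$$
where $W_S$ is the product of $(r+|y_j|)^{-1}$ over the $d-2$ smallest values of $|y_j|$.

We have $W_S\le r^{2-d}$ and $\sum_Sr^{d-1}W_S\le C\log^d(2/r)$. To see the second bound, divide the boundary according to which $|y_l|$ is largest. Each part consists of two Lipschitz graphs over the other coordinates. On it $W_S\le2\prod_{j\ne l}(r+|y_j|)^{-1}$, and each coordinate contributes a harmonic sum.

Suppose $A$ meets $N$ cubes, and put $\zeta=Nr^{d-1}\le C$. Feasibility gives $r^{4+1/p}\zeta^{1/p}\le CV$. The two bounds on $W_S$ and Hölder's inequality give
$$\mu(A)\le C\log^d(2/r)\,\min\{\zeta^b,\ \zeta r^{-(1-b)(d-2)}\}.$$
It remains to check that
$$r^2\min\{\zeta^b,\ \zeta r^{-(1-b)(d-2)}\}\le C\big(r^{4+1/p}\zeta^{1/p}\big)^\gamma .$$
At $\zeta=1$ and $\zeta=r^{d-2}$ this follows from the definition of $\gamma$. Between these values both sides are powers of $\zeta$, so it holds there too. Below $r^{d-2}$ the left side is linear in $\zeta$, while $\gamma/p\le1$. The range $1\le\zeta\le C$ affects only the constant. Hence $\rho(V)\le CV^\gamma\log^d(2/V)$, and Theorem 3.2 completes the proof. $\square$

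## Appendix C. Proof of Theorem 3.5

Write $\epsilon=r^{1+\alpha}$ with $0<r\le1$.

**Upper bounds.** For fixed $\sigma$, Lemma 4.4 gives (2) with $K=r^{-(1-\alpha)d/p}=\epsilon^{-\beta d/p}$. Apply Lemma 4.1 with $\epsilon=V^{p/(mp+\beta d)}$.

**Construction.** We use a lattice of small regions of high curvature that capture a constant fraction of the tilted minimizers. Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and
$$\Psi''(t)=1+r^{\alpha-1}\mathbf 1\{\operatorname{dist}(t,4r^\alpha\mathbb Z)\le2r\}.$$
With $\Lambda_1$ as in Appendix A, put
$$f_0(x)=\sum_j\Psi(x_j),\qquad h(x)=\kappa\epsilon\sum_{y\in4r^\alpha\mathbb Z^d}\Lambda_1\Big(\frac{x-y}r\Big).$$

Over an interval of length $l\le D$, the derivative $\Psi'$ increases by at most
$$l+\min\{r^{\alpha-1}l,\ 4r^\alpha+l\}\le Cl^\alpha .$$
Also $|\nabla h|\le C\kappa r^\alpha$ and $\|\nabla^2h\|\le C\kappa r^{\alpha-1}$, so $\nabla h$ is $\alpha$-Hölder with constant $C\kappa$.

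Almost everywhere on the support of $h$, the Hessian of $f_0$ is $\Gamma I$ with $\Gamma=1+r^{\alpha-1}$. Thus, for small $\kappa$ and $|\lambda|\le1$, the function $f_0+\lambda h$ is $1$-strongly convex on $\mathbb R^d$. Its unconstrained tilted minimizer has norm at most $|\theta|+C\kappa$, so (A3) holds as well.

The support of $h$ meets $\mathcal X$ in volume at most $Cr^{(1-\alpha)d}$. Therefore
$$\|h\|_p\le C\kappa\epsilon^{1+\beta d/p}.$$

**Separation.** At a lattice point $y$ we have $\nabla f_0(y)=2y$. On $y+[-r,r]^d$,
$$\nabla(f_0+\lambda h)(x)=2y+\Gamma(x-y)+\lambda\kappa r^\alpha e_1 .$$
With probability at least $16^{-d}$, some lattice point satisfies $\max_j|\theta_j-2y_j|\le r^\alpha/2$. For $\kappa\le1/2$, the tilted minimizer is then
$$y+(\theta-2y-\lambda\kappa r^\alpha e_1)/\Gamma,$$
which lies in that cube. The minimum value is $f_0^\theta(y)-|\theta-2y-\lambda\kappa r^\alpha e_1|^2/(2\Gamma)$. On this event, therefore,
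$$\chi(\theta)=\kappa^2r^{2\alpha}/\Gamma\ge\kappa^2\epsilon/2 .$$

**Choice of parameters.**

- For value feedback, $\iota\le C\kappa\epsilon$. Take $\Delta=\lceil\epsilon^{-2}\rceil$ and $\epsilon^{3+\beta d/p}=V$.
- For gradient feedback, $\iota^2\le C\kappa^2r^{2\alpha}=C\kappa^2\epsilon^{1-\beta}$. Take $\Delta=\lceil\epsilon^{\beta-1}\rceil$ and $\epsilon^{2-\beta+\beta d/p}=V$.

In both cases $\Delta\le2T^{2/3}$, and the conditions of Lemma A.1 hold for small $\kappa$. Hence $\bar R\ge cT\epsilon$, which gives the stated bounds. $\square$
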